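# Binary Exclusion Restrictions and Common Covariates in Competing Risks with an Unknown Invariant Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical exclusion restrictions are known to identify dependent competing risks under conditions that include an Archimedean copula. This paper removes the Archimedean form without introducing a continuous excluded variable. We consider two risks with smooth but otherwise unrestricted margins, an unknown smooth copula that has a positive density and does not vary with covariates, and one continuous common covariate that is excluded from neither risk. A single binary exclusion then identifies the copula and all margins in two settings. In the first, the excluded variable shifts survival almost everywhere, the common covariate can make either cause rare, and the true copula is either regular up to its upper edges or Archimedean. In the second, the range of the common covariate may be arbitrarily short, copulas are analytic up to and including the corner corresponding to time zero, and the initial cause odds satisfy an observable nonresonance condition. With one binary exclusion for each risk, the effects of the common covariate on both latent quantile functions have a closed form wherever the log cause odds have a nonzero cross-difference. This needs neither large support nor analyticity. The cross-difference vanishes for all margins exactly when the copula is Archimedean.

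**Keywords:** competing risks; exclusion restrictions; nonparametric copula; categorical covariates; quantile effects; refutability.

# 1. Introduction

When only the first of two latent durations is recorded, the data can be reproduced by independent risks whatever the true dependence may be (Tsiatis, 1975). The latent margins can then only be bounded (Peterson, 1976), although they are determined once the copula is known (Zheng and Klein, 1995). Covariates have been used to learn the copula in two ways. One leaves the dependence general and imposes proportional hazards or a similar index structure on the margins (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Lee, 2006; Lee and Lewbel, 2013). The other leaves the margins general and combines exclusion restrictions with an Archimedean copula (Hiabu, Lo, and Wilke, 2025; Akhmedov, 2026; Tedesco, 2026). Credible excluded variables are often binary. Can so little excluded variation identify the model when neither the margins nor the copula have a prescribed form?

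This paper gives conditions under which it can. The additional ingredient is a common covariate $X$, which may affect both margins in an arbitrary smooth way. Akhmedov (2026, Section 5.1) conditions on categorical covariates of this kind and pools their strata under a stable copula parameter. We take $X$ to be continuous and retain only the stability: the copula is unknown but does not vary with the covariates. Stability alone cannot exclude Tsiatis's representation, whose copula is also invariant. Combined with one binary exclusion, it can identify an unknown function of two arguments.

The argument begins with a ratio of observable densities. Let $C$ be the survival copula and $C_1$ its derivative in the first argument. Let $u$ be the survival function of risk 1, and let $v_b$ be that of risk 2 when a variable excluded from risk 1 equals $b\in\{0,1\}$. The two cause-1 densities satisfy

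$$
\frac{f_{1,1}(t,x)}{f_{1,0}(t,x)}
=\frac{C_1\{u(t,x),v_1(t,x)\}}{C_1\{u(t,x),v_0(t,x)\}}.
$$

The data therefore compare $C_1$ at two points on one vertical line of the unit square. Other values of $x$ supply further comparisons on that line, and these can be chained up to the edge, where $C_1=1$. The difficulty is that the line is latent: to know which comparisons belong together, one must already know $u$. Theorem 1 resolves this circularity when $X$ has large support and the true copula is sufficiently regular. Theorem 2 replaces large support by analyticity and a nonresonance condition.

With an exclusion for each risk, there is also a local argument. Let $\alpha_a$ and $\beta_b$ be the effects of $X$ on the two latent quantile functions in cell $(a,b)$. Overall survival obeys

$$
\partial_x\pi_{ab}=f_{1,ab}\,\alpha_a+f_{2,ab}\,\beta_b .
$$

A $2\times2$ table gives four linear equations in four unknowns. The system is nonsingular precisely when the log cause odds have a nonzero cross-difference. It is singular for all margins if and only if the copula is Archimedean. Thus the class maintained in earlier work is the only one for which this local argument never applies.

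The closest results are those of Akhmedov (2026) and Tedesco (2026). Akhmedov identifies the parameter of a known Archimedean family from two categorical exclusions and characterizes the resulting observable laws. He notes that a rejection cannot separate the exclusions from the family, and that his argument does not extend automatically even to a parameter vector. Tedesco identifies an unknown Archimedean generator from one exclusion, under a slope condition when the excluded variable is categorical. Neither paper needs a common covariate, so our theorems do not contain theirs. For a general invariant copula and general margins, Bond and Shaw (2006) bound covariate effects, Lo and Wilke (2017) study their signs, and Shih, Lo, and Wilke (2026) identify the ratio of the effects of two continuous excluded variables. Lee and Park (2023) use exclusions in the related extended Roy model. To our knowledge, no earlier result identifies a nonparametric, non-Archimedean copula and unrestricted margins from binary exclusions.

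Several of our tools have precedents. Iterating a comparison between two instrument values is the method of Torgovitsky (2015), D'Haultfœuille and Février (2015), and Tedesco (2026). In those papers the iterated map is observable, whereas here it depends on the unknown margin. The linear identity above is a pointwise relative of the derivative identities of Lee and Lewbel (2013). Analytic extrapolation of dependence appears in Abbring and van den Berg (2003) and Arellano and Bonhomme (2017).

There are three contributions. First, one binary exclusion identifies the whole model under the conditions of either Theorem 1 or Theorem 2, and counterexamples show that the support and nonresonance conditions cannot be omitted. Second, for general tables, Theorem 3 gives a closed-form solution and, at separated points of smooth structures, an exact condition for local identification. Theorem 4 recovers a copula analytic on the open square from one informative point. Third, the exclusions and copula invariance are jointly refutable without reference to any copula family.

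Section 2 sets out the model. Sections 3 and 4 treat one and two exclusions, respectively. Section 5 discusses limitations, and Appendix A contains the proofs.

# 2. Observable content of a common covariate

## 2.1 Model and exclusions

We observe $T=\min(T_1,T_2)$, the cause $J\in\{1,2\}$, and covariates $(Z_1,Z_2,X)$. The variables $Z_1\in\{0,\dots,K-1\}$ and $Z_2\in\{0,\dots,L-1\}$ are categorical, and $K=1$ means that $Z_1$ is absent. Each cell $(a,b)$ has positive probability. In each cell, $X$ has full support on an open interval $\mathcal X$. Put $M=(0,\infty)\times\mathcal X$. The model is

$$
\Pr(T_1>t_1,T_2>t_2\mid Z_1=a,Z_2=b,X=x)=C\{u_a(t_1,x),v_b(t_2,x)\}.
\tag{2.1}
$$

Thus $Z_2$ is excluded from the first margin, $Z_1$ from the second, and $X$ from neither. Subscripts on $C$ denote partial derivatives.

**Assumption 1 (interior regularity).** The copula $C$ is twice continuously differentiable on $(0,1)^2$, with $C_{12}>0$. Each margin is twice continuously differentiable on $M$, has a strictly negative time derivative, and tends to one as $t\downarrow0$ and to zero as $t\to\infty$.

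A *structure* is a copula and a collection of margins satisfying Assumption 1. It is *smooth* if these functions are infinitely differentiable on their open domains. Two structures are *equivalent* if they generate the same observable law. A feature is *identified* if it is shared by every structure equivalent to the true one. Unless a smaller class is named, rival structures need satisfy only Assumption 1.

The overall survival function and the cause-specific densities are

$$
\pi_{ab}=C(u_a,v_b),\qquad
f_{1,ab}=-C_1(u_a,v_b)\,\partial_tu_a,\qquad
f_{2,ab}=-C_2(u_a,v_b)\,\partial_tv_b .
\tag{2.2}
$$

They are positive and continuous. Equivalent structures therefore give the same values at every point of $M$.

## 2.2 Quantile effects

Define

$$
\alpha_a=-\frac{\partial_xu_a}{\partial_tu_a},\qquad
\beta_b=-\frac{\partial_xv_b}{\partial_tv_b}.
\tag{2.3}
$$

Each level curve of $u_a$ is the graph over $\mathcal X$ of a conditional quantile of $T_1$, and it solves $dt/dx=\alpha_a(t,x)$. Hence $\alpha_a(t,x)$ is the effect of $X$ on the latent quantile that equals $t$ at $x$. The same holds for $\beta_b$ and $T_2$. Differentiating $\pi_{ab}$ gives

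$$
\partial_x\pi_{ab}=f_{1,ab}\,\alpha_a+f_{2,ab}\,\beta_b .
\tag{2.4}
$$

The copula does not appear in this identity.

# 3. One binary exclusion

In this section $K=1$ and $L=2$, and we drop the index $a$.

## 3.1 Identification without analyticity

**Assumption 2 (regular true copula).** At least one of the following holds:

(a) $C$ is three times continuously differentiable on $(0,1]^2$, with $C_1,C_2>0$ there;

(b) $C$ is Archimedean.

Condition (a) imposes no symmetry or algebraic form. It holds for Plackett copulas, for polynomial copulas with density positive on the closed square, and for bivariate frailty models with positive frailties having finite third moments. The copulas satisfying it are uniformly dense among all copulas.

**Assumption 3 (relevance).** $\pi_0(t,x)\ne\pi_1(t,x)$ for Lebesgue-almost every $(t,x)\in M$.

The contrast may be arbitrarily small and may change sign. We also use two observable support conditions:

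$$
\inf_{x}\max_b\Pr(J=2\mid Z_2=b,X=x)=0,
\tag{3.1}
$$

$$
\inf_{x}\min_b\Pr(J=1\mid Z_2=b,X=x)=0.
\tag{3.2}
$$

**Theorem 1 (identification from one binary exclusion).**

(i) Under Assumptions 1–3 and (3.1), the margin $u(t,x)$ is identified at every $(t,x)\in M$.

(ii) If (3.2) also holds, then $C$, $v_0$, and $v_1$ are identified.

(iii) Conversely, under Assumption 1 alone, $u$ is not identified if $\inf_x\min_b\Pr(J=2\mid Z_2=b,X=x)>0$. If (3.2) fails, neither $v_0$ nor $v_1$ is identified.

Condition (3.1) by itself reveals $u$ only in a limit where risk 2 disappears. Since $u$ is unrestricted in $x$, that limit says nothing about other covariate values. The binary exclusion carries the information to every $x$, including values at which almost all exits are due to risk 2.

The proof considers a rival margin $\tilde u$ and the largest discrepancy $e(s)$ between $u$ and $\tilde u$ before $\tilde u$ falls to level $s$. Chaining along level curves of $\tilde u$ bounds the error in $\log C_1$ by a multiple of $e(s)$. Integrating in time then bounds $e(s)$ by a multiple of $\int_s^1e$, which forces $e=0$.

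Assumption 2 restricts only the true copula. In particular, under the conditions of part (ii), an Archimedean truth is distinguished from every non-Archimedean rival. The Archimedean form becomes a conclusion that can be drawn from the observable law.

## 3.2 Identification from a short covariate range

Call a copula *corner-analytic* if it is real analytic on $(0,1)^2$ and is given near $(1,1)$ by a convergent power series centered there. Examples include the Frank and Plackett copulas, Clayton copulas with positive parameter, polynomial copulas, and finite mixtures of these. Bivariate frailty models with positive frailties also qualify when the moment generating function is finite near zero.

Define the initial cause odds

$$
\kappa_b(x)=\lim_{t\downarrow0}
\frac{\Pr(T\le t,J=2\mid Z_2=b,X=x)}{\Pr(T\le t,J=1\mid Z_2=b,X=x)} .
\tag{3.3}
$$

**Assumption 4 (nonresonance).** The limits (3.3) exist and are finite on some set $\mathcal X'\subseteq\mathcal X$. No nonconstant polynomial $q$ satisfies $q\{\kappa_0(x)\}=q\{\kappa_1(x)\}$ for all $x\in\mathcal X'$.

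This condition is observable. When the limits are finite, it can fail only if the pairs $(\kappa_0(x),\kappa_1(x))$ lie on an algebraic curve. It holds, for example, if $\log\kappa_b(x)=\gamma_0+\gamma_1b+\gamma_2x$ on an infinite set, with $\gamma_1\gamma_2\ne0$. In that case a polynomial $q$ as above would satisfy $q(e^{\gamma_1}\kappa)\equiv q(\kappa)$ and would be constant.

**Theorem 2 (identification without large support).** Suppose Assumptions 1 and 4 hold and $C$ is corner-analytic. Then $C$, $u$, $v_0$, and $v_1$ are identified among structures with corner-analytic copulas, however short $\mathcal X$ may be.

**Example 1 (resonance).** Assumption 4 cannot be replaced by relevance. For small $\varepsilon\ne0$,

$$
C(u,v)=uv\exp\{\varepsilon(1-u)(1-v)(v-u)\}
$$

is a corner-analytic copula with positive density, and

$$
\partial_u\log C=u^{-1}-\varepsilon\{(1-u)^2-(v-u)^2\}.
$$

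Take $v_b=\exp\{-\mu_b(x)t\}$ with smooth rates $0<\mu_0<\mu_1$, and let $u=(v_0+v_1)/2$. Then $(v_0-u)^2=(v_1-u)^2$, so the hazard $f_{1,b}/\pi_b$ does not depend on $b$. Independent risks with margins $\exp(-\int_0^tf_{j,b}/\pi_b)$ therefore satisfy the exclusion and form an equivalent structure. Here $\kappa_0+\kappa_1=2$, and the resonant polynomial is $q(\kappa)=\kappa(2-\kappa)$.

# 4. Two categorical exclusions

## 4.1 The cause-odds cross-difference

Return to a $K\times L$ table. Define the observable functions

$$
r_{ab}=\frac{f_{1,ab}}{f_{2,ab}},\qquad
d_{ab}=\frac{\partial_x\pi_{ab}}{f_{2,ab}},\qquad
\Delta_{ab}=\log\frac{r_{00}\,r_{ab}}{r_{a0}\,r_{0b}} .
\tag{4.1}
$$

The quantity $\Delta_{ab}$ is the interaction in a saturated logit of the cause on $(Z_1,Z_2)$, given $T=t$ and $X=x$. Let $M^*\subseteq M$ be the open set on which some $\Delta_{ab}$ is nonzero.

Equation (2.4) reads $d_{ab}=r_{ab}\alpha_a+\beta_b$. Subtracting rows eliminates the $\beta$'s. Wherever $\Delta_{ab}\ne0$, solving the remaining two equations gives

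$$
\alpha_0=\frac{r_{ab}(d_{00}-d_{a0})-r_{a0}(d_{0b}-d_{ab})}{r_{00}r_{ab}-r_{a0}r_{0b}} .
\tag{4.2}
$$

The other effects follow, for every $a'$ and $b'$:

$$
\beta_{b'}=d_{0b'}-r_{0b'}\alpha_0,\qquad
\alpha_{a'}=\frac{d_{a'0}-\beta_0}{r_{a'0}} .
\tag{4.3}
$$

At points of $M^*$ where $\alpha_a\ne\beta_b$, the cross-ratio of Oakes (1989) is then recovered as

$$
\frac{C\,C_{12}}{C_1C_2}(u_a,v_b)
=\frac{\pi_{ab}\{\partial_xf_{1,ab}+\partial_t(\alpha_af_{1,ab})\}}{(\beta_b-\alpha_a)\,f_{1,ab}\,f_{2,ab}} .
\tag{4.4}
$$

These formulas require no boundary, large-support, or analyticity condition.

## 4.2 Local observable characterization

For a cell $c=(a,b)$, write $\Gamma_c=(u_a,v_b)$. Call $(t_0,x_0)$ *separated* if $\alpha_a\ne\beta_b$ there for every cell, and $\Gamma_c(t_0,x_0)$ does not lie on the curve $\Gamma_{c'}(\cdot,x_0)$ for any $c'\ne c$. For instance, suppose the margins are exponential with rates $\lambda_ae^x$ and $\mu_b$, and the ratios $\lambda_a/\mu_b$ are distinct. Then every point is separated, whatever the copula.

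**Theorem 3 (local characterization).**

(i) Under Assumption 1, all quantile effects are identified on the closure of $M^*$ in $M$.

(ii) Let $(t_0,x_0)$ be a separated point of a smooth structure. There are an open rectangle $B=I\times\mathcal X_0$ containing it and a number $\varepsilon>0$ with the following property. Let $\tilde\pi_{ab},\tilde f_{j,ab},\tilde\alpha_a,\tilde\beta_b$ be smooth functions satisfying $-\partial_t\tilde\pi_{ab}=\tilde f_{1,ab}+\tilde f_{2,ab}$. Suppose they differ from their true counterparts only on a compact subset of $B$, and by less than $\varepsilon$ in the $C^2$ norm. Then they are the observables and quantile effects of a structure with covariate range $\mathcal X_0$ if and only if they satisfy (2.4).

(iii) In the setting of (ii), if $(t_0,x_0)$ lies outside the closure of $M^*$, then no quantile effect at that point is identified from the data with $X\in\mathcal X_0$.

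In this local sense, (2.4) exhausts the content of the model. When $K=1$, the set $M^*$ is empty. This explains why Theorem 1 must combine distant covariate values.

## 4.3 The Archimedean exception

**Proposition 1 (exact degeneracy).** Let $K=L=2$ and let $C$ satisfy Assumption 1.

(i) $M^*$ is empty for every choice of margins if and only if $C$ is Archimedean.

(ii) If $C$ is real analytic on $(0,1)^2$ and is not Archimedean, then $\Delta_{11}\ne0$ unless $(u_0,u_1,v_0,v_1)$ lies in a relatively closed null subset of $(0,1)^4$.

(iii) If $C$ is Gaussian with correlation $0<|\rho|<1$, then $\Delta_{11}\ne0$ whenever $u_0\ne u_1$, $v_0\ne v_1$, and neither of the closed intervals spanned by these pairs contains the other.

Archimedean cause odds are multiplicative in $(a,b)$ for tables of any size. Theorem 3(iii) therefore has the following consequence.

**Corollary 1.** At every separated point of a smooth Archimedean structure, the quantile effects are not identified from a sufficiently short covariate range.

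The rival structures generate exactly the true observable law, so no specification test can detect them. In such designs, quantile effects obtained from an Archimedean model depend on a restriction that the data cannot confirm, even when the model fits perfectly.

## 4.4 Recovery from one informative point

**Theorem 4 (analytic recovery).** Suppose Assumption 1 holds and $C$ is real analytic on $(0,1)^2$. Suppose also that $\alpha_a\ne\beta_b$ for some cell at some point of $M^*$. Then the copula and all margins are identified among structures whose copulas are real analytic on $(0,1)^2$.

The second hypothesis is observable, by (4.2) and (4.3). No behavior at the boundary of the square is prescribed. The theorem therefore covers Gaussian dependence, which Theorems 1 and 2 do not, and it does so without assuming that rival copulas are Gaussian.

## 4.5 Refutability without a copula family

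**Corollary 2.** Under Assumption 1, at each point of $M$ the vector $(\partial_x\pi_{ab})_{a,b}$ lies in a subspace determined by the cause-specific densities at that point. Its codimension is $KL-K-L$ on $M^*$ and $(K-1)(L-1)$ elsewhere. If the codimension is positive at some point, there are arbitrarily small smooth perturbations of the observable law that no structure generates.

For an Archimedean law with generator $\phi$ in a $2\times2$ table, the restriction is

$$
\sum_{a,b}(-1)^{a+b}\phi'(\pi_{ab})\,\partial_x\pi_{ab}=0 .
$$

This is the derivative in $x$ of the cross-difference restriction of Akhmedov (2026). Here its coefficients are determined, up to scale, by the cause-specific densities. A violation therefore cannot be attributed to the choice of copula family.

# 5. Scope, interpretation, and extensions

## 5.1 Invariance of the copula

Invariance in $X$ replaces the functional form used in earlier work, and it is a substantive assumption. It holds when each latent duration is a strictly monotone function of its own scalar disturbance and the pair of disturbances is independent of the covariates. Further controls may be held fixed, and the copula may depend on them freely. Equation (2.4) is derived within a cell, so Theorem 3(i) remains valid if the copula also varies with $(Z_1,Z_2)$.

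## 5.2 Limited follow-up

Theorem 2 determines the copula from an arbitrarily short initial time interval. Theorem 4 uses only times up to and slightly beyond the informative point. Both therefore apply under independent right censoring, provided that those times are observed. The margins are then identified over the follow-up period. Theorem 1 is stated for complete observation, because a latent quantile curve may leave a fixed follow-up window as $x$ varies.

## 5.3 What remains open

All results concern population laws, and we establish no rates of estimation. Theorem 1 uses extreme covariate values, while Theorems 2 and 4 use analytic continuation. Any of these may be statistically demanding. Formula (4.2) involves only densities and a first derivative at an interior point, but it becomes unstable near Archimedean dependence.

A gap remains between the maximum over $b$ in (3.1) and the minimum in Theorem 1(iii). It disappears when the ratio of the two cause-2 probabilities is bounded away from zero and infinity. We do not know whether Theorem 1 extends to a Gaussian true copula, and we have not treated more than two risks.

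# Appendix A. Proofs

Tildes denote a second structure, equivalent to the first unless it is being constructed.

## A.0 Preliminary facts

Since $C_{12}>0$, the function $C_1(s,\cdot)$ is strictly increasing and positive on $(0,1)$. The same is true of $C_2(\cdot,v)$. Thus $C$ is strictly increasing in each argument, and $0<C(s,v)<\min(s,v)$. Moreover $C_1\le1$ and $\int_0^1C_1(s,v)\,ds=v$. Monotone convergence gives

$$
\lim_{v\uparrow1}C_1(s,v)=1\quad\text{for almost every }s.
\tag{A.1}
$$

If $C$ is Archimedean, then $\phi\{C(s,v)\}=\phi(s)+\phi(v)$ for a continuous, convex, strictly decreasing $\phi$ with $\phi(1)=0$. Given $s$, choose $v$ so that $\phi$ is differentiable at $C(s,v)$. The identity shows that $\phi$ is differentiable at $s$. By convexity, $\phi$ is continuously differentiable on $(0,1)$ with $\phi'<0$, and

$$
C_1(s,v)=\frac{\phi'(s)}{\phi'\{C(s,v)\}},\qquad
C_2(s,v)=\frac{\phi'(v)}{\phi'\{C(s,v)\}}.
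\tag{A.2}
$$

The next lemma is due to Zheng and Klein (1995). We include a proof for our setting.

**Lemma A.0.** Equivalent structures with the same copula have the same margins.

**Proof.** Fix a cell and $x$, and suppose $u(t)>\tilde u(t)$. Let $t_0\ge0$ be the last time before $t$ at which they agree. On $(t_0,t]$ we have $u>\tilde u$, and hence $v<\tilde v$, because $C(u,v)=C(\tilde u,\tilde v)$.

Write $v=\gamma(u)$ and $\tilde v=\tilde\gamma(\tilde u)$, where $\gamma$ and $\tilde\gamma$ are increasing. On $(t_0,t]$ we obtain $\gamma(u)<\tilde\gamma(\tilde u)<\tilde\gamma(u)$. Therefore

$$
\int_{t_0}^tf_1=\int_{u(t)}^{u(t_0)}C_1\{s,\gamma(s)\}\,ds
<\int_{\tilde u(t)}^{u(t_0)}C_1\{s,\tilde\gamma(s)\}\,ds=\int_{t_0}^tf_1,
$$

a contradiction. By symmetry $u=\tilde u$, and then $v=\tilde v$. $\square$

## A.1 A chaining lemma

The following is a version of the classical argument that deduces monotonicity from Dini derivatives.

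**Lemma A.1.** Let $g$ be continuously differentiable on $[p_0,s)$, with $g(p)\to0$ as $p\uparrow s$, and let $\lambda\ge0$. Suppose that for almost every $p\in[p_0,s)$ there is $p'\in(p,s)$ with $|g(p')-g(p)|\le\lambda(p'-p)$. Then $|g(p_0)|\le\lambda(s-p_0)$.

**Proof.** Let $N$ be the exceptional null set and put $h(p)=g(p)-\lambda(s-p)$. Suppose $h(p_0)>0$. Since $h(s-)=0$, each $y\in(0,h(p_0))$ has a largest preimage $p_y<s$, and $h(p')<y$ for all $p'>p_y$. This says that

$$
g(p_y)-g(p')>\lambda(p'-p_y)\quad\text{for all }p'\in(p_y,s),
$$

so $p_y\in N$. Hence $h(N)$ contains an interval. This is impossible, because a continuously differentiable function maps null sets to null sets. Thus $h(p_0)\le0$. The same argument applies to $-g$. $\square$

## A.2 Proof of Theorem 1

**Part (i).** For $0<p<s<1$, let $v$ solve $C(s,v)=p$ and set

$$
k(s,p)=\log C_1(s,v).
$$

Define $\tilde k$ likewise, and let $D=\tilde k-k$. These functions are continuously differentiable. By (A.1), $D(s,p)\to0$ as $p\uparrow s$ for almost every $s$. Equality of the cause-1 densities gives, for $b=0,1$,

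$$
k(u,\pi_b)+\log(-\partial_tu)=\tilde k(\tilde u,\pi_b)+\log(-\partial_t\tilde u).
\tag{A.3}
$$

Subtracting the two equations yields

$$
D(\tilde u,\pi_1)-D(\tilde u,\pi_0)
=k(u,\pi_1)-k(u,\pi_0)-k(\tilde u,\pi_1)+k(\tilde u,\pi_0).
\tag{A.4}
$$

Fix $\ell\in(0,1)$, write $\pi_-=\min(\pi_0,\pi_1)$, and define

$$
e(s)=\sup\{|u-\tilde u|(t,x):\ \tilde u(t,x)\ge s,\ \pi_-(t,x)\ge\ell\}.
$$

This function is nonincreasing and bounded by one. Assume first that Assumption 2(a) holds.

*Step 1: one comparison.* In the coordinates $(s,p)$, differentiation with respect to $p$ is $C_2^{-1}\partial_v$. Differentiation with respect to $s$ is $\partial_u-(C_1/C_2)\partial_v$. If $p\ge\ell$, then $(s,v)\in[\ell,1]^2$. On that square the derivatives of $C$ through order three are bounded, and $C_1,C_2$ are bounded away from zero. Hence there is $\Lambda<\infty$ with

$$
|\partial_sk|\le\Lambda,\qquad|\partial_s\partial_pk|\le\Lambda\qquad\text{for }\ell\le p<s<1 .
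$$

Both $\pi_b$ are smaller than both $u$ and $\tilde u$. When $\pi_-\ge\ell$, the rectangle with the four corners in (A.4) therefore lies in this region. Integrating $\partial_s\partial_pk$ over it gives

$$
|D(\tilde u,\pi_1)-D(\tilde u,\pi_0)|\le\Lambda\,e(\tilde u)\,|\pi_1-\pi_0| .
\tag{A.5}
$$

*Step 2: chaining along a level curve.* For $s\in(0,1)$, let $t_s(x)$ solve $\tilde u(t_s(x),x)=s$. Put $P_b(x)=\pi_b(t_s(x),x)$, and let $P_-$ and $P_+$ be the minimum and maximum of $P_0$ and $P_1$.

The map $(t,x)\mapsto(\tilde u,x)$ is a diffeomorphism from $M$ onto $(0,1)\times\mathcal X$. By Assumption 3 and Fubini's theorem, there is a set $S\subseteq(0,1)$ of full measure such that, for $s\in S$, we have $P_0\ne P_1$ almost everywhere and $D(s,s-)=0$. Fix $s\in S$. Since $P_0$ is continuously differentiable, the set

$$
N=P_0(\{x:P_0(x)=P_1(x)\})
$$

is null.

In the rival structure, $s-P_b(x)$ is the conditional probability that $T_2\le t_s(x)<T_1$. Thus

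$$
0<s-P_b(x)\le\Pr(J=2\mid Z_2=b,X=x).
\tag{A.6}
$$

By (3.1), $\sup_xP_-(x)=s$.

Let $p_0\ge\ell$ be a value of $P_-$. By the intermediate value theorem, every $p\in[p_0,s)$ equals $P_-(x)$ for some $x$. If $p\notin N$, then $p'=P_+(x)$ lies in $(p,s)$, and (A.5) gives

$$
|D(s,p')-D(s,p)|\le\Lambda\,e(s)\,(p'-p).
$$

Lemma A.1 yields $|D(s,p_0)|\le\Lambda e(s)$. We have shown that

$$
|D(\tilde u,\pi_-)|\le\Lambda\,e(\tilde u)
\quad\text{whenever }\tilde u\in S\text{ and }\pi_-\ge\ell .
\tag{A.7}
$$

*Step 3: integration in time.* By (A.3),

$$
\log\frac{\partial_tu}{\partial_t\tilde u}=D(\tilde u,\pi_-)+k(\tilde u,\pi_-)-k(u,\pi_-).
\tag{A.8}
$$

At the points covered by (A.7), the right side is at most $2\Lambda e(\tilde u)$ in absolute value.

Fix $(t,x)$ with $\pi_-(t,x)\ge\ell$. The same inequality holds at all earlier times. Regard $u(\cdot,x)$ as a function of $\sigma=\tilde u(\cdot,x)$. With $\Lambda'=2\Lambda\exp(2\Lambda)$, we obtain

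$$
\left|\frac{du}{d\sigma}-1\right|\le\Lambda'e(\sigma)
\quad\text{for almost every }\sigma\in[\tilde u(t,x),1).
$$

Both margins tend to one at time zero, so $|u-\tilde u|(t,x)\le\Lambda'\int_{\tilde u(t,x)}^1e$. Taking the supremum gives

$$
e(s)\le\Lambda'\int_s^1e(\sigma)\,d\sigma .
$$

Iterating from $e\le1$ gives $e\le(\Lambda')^m/m!$ for every $m$. Hence $e=0$. Since $\ell$ was arbitrary, $u=\tilde u$ on $M$.

Under Assumption 2(b), (A.2) gives $k(s,p)=\log|\phi'(s)|-\log|\phi'(p)|$. The right side of (A.4) is then zero, so Step 2 applies with $\Lambda=0$. For each $x$, equation (A.8) becomes $\phi'(u)\partial_tu=\phi'(\tilde u)\partial_t\tilde u$ at almost every $t$, and hence at every $t$ by continuity. Integrating from time zero gives $\phi(u)=\phi(\tilde u)$, so $u=\tilde u$.

**Part (ii).** Part (i) gives $\alpha=\tilde\alpha$, and (2.4) then gives $\beta_b=\tilde\beta_b$. Since $\beta_b$ is continuously differentiable, solutions of $dt/dx=\beta_b$ are unique. Thus $v_b$ and $\tilde v_b$ have the same level curves.

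Choose $b$ with $\inf_x\Pr(J=1\mid Z_2=b,X=x)=0$. As in (A.6),

$$
0<v_b-\pi_b\le\Pr(J=1\mid Z_2=b,X=x),
\tag{A.9}
$$

and the same holds for $\tilde v_b$. On each level curve, both margins therefore equal the supremum of $\pi_b$ along the curve. Hence $v_b=\tilde v_b$.

Now follow a level curve $u=s$. By (A.6) and (A.9), each of $s-C(s,v_b)$ and $v_b-C(s,v_b)$ takes arbitrarily small values. As functions of $v_b\in(0,1)$, the first is positive and decreasing, and the second is positive and increasing. So $v_b$ approaches both one and zero along the curve, and it takes every value in between. Thus $(u,v_b)$ maps $M$ onto $(0,1)^2$, and $\pi_b$ determines $C$. The remaining margin is determined by $\pi_{1-b}=C(u,v_{1-b})$.

**Part (iii).** Suppose the cause-2 probability is always at least $4\delta>0$. For every $t$ it is at most

$$
\Pr(T_1>t\mid b,x)+\Pr(T_2\le t\mid b,x)=u+1-v_b .
$$

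Hence $(u,v_b)$ never enters $[0,\delta]\times[1-\delta,1]$.

Take a smooth $\xi\not\equiv0$ with compact support in $(0,\delta)$. Take a smooth $\zeta$ equal to zero on $[0,1-\delta]$ and to one near $1$. Set

$$
H(s,v)=C(s,v)+\varepsilon\xi(s)\zeta(v),\qquad g(s)=s+\varepsilon\xi(s).
$$

The function $\xi'\zeta'$ has compact support in the open square. For small $\varepsilon>0$, therefore, $H_{12}>0$ and $g$ is a diffeomorphism of $[0,1]$. Since $H$ vanishes on the lower edges, $H(s,1)=g(s)$, and $H(1,v)=v$, the function $\tilde C(s,v)=H\{g^{-1}(s),v\}$ is a copula.

Let $\tilde u=g\circ u\ne u$ and $\tilde v_b=v_b$. This structure has joint survival function $H(u,v_b)$. Since $H=C$ near every point at which (2.2) is evaluated, it is equivalent to the true structure. Interchanging the risks proves the second assertion. $\square$

## A.3 Proof of Theorem 2

Put $G(y,z)=C(1-y,1-z)-1+y+z$, and define $\tilde G$ likewise. Both are convergent power series near the origin and vanish on the axes. If the series coincide, then $C=\tilde C$ by analytic continuation, and Lemma A.0 completes the proof.

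Otherwise, the lowest nonzero homogeneous term of $\tilde G-G$ has some degree $n\ge2$ and the form

$$
R(y,z)=\sum_{i=1}^{n-1}c_i\,y^{n-i}z^i .
$$

The polynomial

$$
q(\kappa)=R_1(1,\kappa)=\sum_{i=1}^{n-1}(n-i)c_i\kappa^i
$$

is nonconstant. We show that it violates Assumption 4.

Fix $x\in\mathcal X'$. Write $y=1-u$ and $z_b=1-v_b$. Let $F_{j,b}(t)=\int_0^tf_{j,b}$ and $m_b=1-\pi_b=F_{1,b}+F_{2,b}$. By (2.2),

$$
y(t)=\int_0^t\frac{dF_{1,b}}{1-G_1(y,z_b)},\qquad
z_b(t)=\int_0^t\frac{dF_{2,b}}{1-G_2(y,z_b)} .
\tag{A.10}
$$

The rival structure satisfies the corresponding equations with the same $F_{j,b}$. The gradient of $G$ vanishes at the origin, so $y\sim F_{1,b}$ and $z_b\sim F_{2,b}$ as $t\downarrow0$. It follows that $z_b/y\to\kappa_b(x)$ and $m_b=O(y)$.

Let $e_b=|y-\tilde y|+|z_b-\tilde z_b|$. Near the origin, the gradients of $G$ and $\tilde G$ are Lipschitz, and their difference at $(y,z)$ is $O\{(y+z)^{n-1}\}$. Also $y,z_b\le m_b$. Subtracting the two versions of (A.10) therefore gives, for small $t$ and some constant $\Lambda$,

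$$
e_b(t)\le\Lambda\int_0^t(e_b+m_b^{n-1})\,dm_b .
$$

Gronwall's inequality, with $m_b$ as the time variable, yields $e_b=O(m_b^n)=O(y^n)$.

Next, the exclusion implies

$$
\log\frac{1-G_1(y,z_1)}{1-G_1(y,z_0)}
=\log\frac{f_{1,1}}{f_{1,0}}
=\log\frac{1-\tilde G_1(\tilde y,\tilde z_1)}{1-\tilde G_1(\tilde y,\tilde z_0)} .
$$

Replacing $(\tilde y,\tilde z_b)$ by $(y,z_b)$ changes the right side by $O(y^n)$. At $(y,z_b)$ we also have

$$
\log(1-\tilde G_1)-\log(1-G_1)=-R_1+O(y^n).
$$

Consequently $R_1(y,z_1)-R_1(y,z_0)=O(y^n)$. Divide by $y^{n-1}$ and let $t\downarrow0$. This gives $q\{\kappa_1(x)\}=q\{\kappa_0(x)\}$ for every $x\in\mathcal X'$, contradicting Assumption 4. $\square$

## A.4 Proof of Theorem 3

**Part (i).** Formulas (4.2) and (4.3) express the effects on $M^*$ in terms of observables. Continuity extends identification to the closure.

To verify (4.4), drop the cell indices and put $\mathcal L=\partial_x+\alpha\partial_t$. Then $\mathcal Lu=0$ and $\mathcal Lv=(\alpha-\beta)\partial_tv$. Differentiating the first identity in $t$ gives $\mathcal L\partial_tu=-(\partial_t\alpha)\partial_tu$. Applying $\mathcal L$ to $f_1=-C_1\partial_tu$ now yields

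$$
\partial_xf_1+\partial_t(\alpha f_1)=(\beta-\alpha)\,C_{12}\,\partial_tu\,\partial_tv .
$$

Together with (2.2), this is (4.4).

**Part (ii).** Necessity was shown in Section 2.2. For sufficiency, we construct margins from the proposed effects and then modify the copula on disjoint discs.

*Step 1: choice of the rectangle.* The Jacobian determinant of $\Gamma_c$ is $(\alpha_a-\beta_b)\,\partial_tu_a\,\partial_tv_b$. Choose a compact rectangle $B_1=I_1\times\mathcal X_1$, centered at $(t_0,x_0)$, near which every $\Gamma_c$ is a diffeomorphism.

By separation, there are disjoint closed discs $W_c\subset\Gamma_c(\operatorname{int}B_1)$, centered at $\Gamma_c(t_0,x_0)$, such that $\Gamma_{c'}(t,x_0)\in W_c$ only if $c'=c$ and $t\in\operatorname{int}I_1$. Let $W_c'$ be the open concentric disc of half the radius. Choose an open interval $I\ni t_0$ and a compact interval $I_2\subset I_1$ such that $\bar I\subset\operatorname{int}I_2$ and $\Gamma_c(I_2\times\{x_0\})\subset W_c'$ for all $c$.

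For a sufficiently short open interval $\mathcal X_0\ni x_0$ with closure in $\mathcal X_1$, put $B=I\times\mathcal X_0$. The following then hold for all $x\in\overline{\mathcal X_0}$:

1. $\Gamma_{c'}(t,x)\in W_c$ only if $c'=c$ and $t\in I_1$.
2. $\Gamma_c(t,x)\in W_c'$ for $t\in I_2$.
3. Every level curve of a margin that meets $B$ has its time coordinate in $I_2$ at $x$.

These properties follow by continuity and compactness. For the first, note that $\Gamma_{c'}(t,x)\in W_c$ and $x\in\mathcal X_1$ confine $t$ to a compact subset of $(0,\infty)$.

*Step 2: margins.* In the coordinates $(s,x)=(u_a,x)$, the equation $dt/dx=\tilde\alpha_a$ becomes

$$
\frac{ds}{dx}=(\tilde\alpha_a-\alpha_a)\,\partial_tu_a .
$$

Its right side is smooth and compactly supported, so its solutions exist on all of $\mathcal X$. Define $\tilde u_a(t,x)$ as the value of $s$ at $x_0$ on the solution through $(t,x)$. This is a margin satisfying Assumption 1, and its quantile effect is $\tilde\alpha_a$. Define $\tilde v_b$ similarly, and put $\tilde\Gamma_c=(\tilde u_a,\tilde v_b)$.

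By property 3, $\tilde\Gamma_c=\Gamma_c$ when $x\in\mathcal X_0$ and $t\notin I_2$. By continuous dependence of flows on their vector fields, $\tilde\Gamma_c\to\Gamma_c$ in $C^2(B_1)$ as $\varepsilon\to0$. For small $\varepsilon$, therefore, $\tilde\Gamma_c$ is a diffeomorphism on $B_1$, it satisfies property 2, and $W_c\subset\tilde\Gamma_c(\operatorname{int}B_1)$.

*Step 3: copula.* On $W_c$ put $H_c=\tilde\pi_c\circ(\tilde\Gamma_c|_{B_1})^{-1}$. Then $H_c\to C$ in $C^2(W_c)$ as $\varepsilon\to0$. Fix smooth cutoffs $\chi_c$, supported in the interior of $W_c$ and equal to one on $W_c'$, and set

$$
\tilde C=C+\sum_c\chi_c\,(H_c-C).
$$

For small $\varepsilon$, this function has a positive mixed derivative and agrees with $C$ near the boundary of the square. It is therefore a copula satisfying Assumption 1.

*Step 4: observables.* Let $x\in\mathcal X_0$. If $t\in I_2$, then $\tilde\Gamma_c(t,x)\in W_c'$, so $\tilde C(\tilde\Gamma_c)=\tilde\pi_c$.

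If $t\notin I_2$, then $\tilde\Gamma_c=\Gamma_c$ and $\tilde\pi_c=\pi_c$. By property 1, either $\Gamma_c(t,x)$ lies in no disc, or it lies in $W_c$ and $(t,x)\in B_1$. In the latter case $H_c=C$ at that point. In both cases $\tilde C(\tilde\Gamma_c)=\tilde\pi_c$. The constructed structure thus has overall survival $\tilde\pi_c$.

Its cause-specific densities $(f_1',f_2')$ satisfy

$$
f_1'+f_2'=-\partial_t\tilde\pi_c,\qquad
\tilde\alpha_af_1'+\tilde\beta_bf_2'=\partial_x\tilde\pi_c .
$$

By hypothesis, so do $(\tilde f_{1,c},\tilde f_{2,c})$. For $t\in I_1$ we have $\tilde\alpha_a\ne\tilde\beta_b$, so the two pairs coincide. For $t\notin I_1$, the margins are locally unchanged and $\Gamma_c(t,x)$ lies in no disc. Both pairs then equal the original densities.

**Part (iii).** Let $\eta$ be smooth, with compact support in $B\setminus\overline{M^*}$ and $\eta(t_0,x_0)\ne0$. Leave the observables unchanged and put

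$$
\tilde\alpha_a=\alpha_a+\frac{\eta}{r_{a0}},\qquad
\tilde\beta_b=\beta_b-\frac{\eta\,r_{0b}}{r_{00}} .
\tag{A.11}
$$

Outside $M^*$ we have $r_{ab}=r_{a0}r_{0b}/r_{00}$, so (2.4) is preserved. After $\eta$ is scaled down, part (ii) supplies an equivalent structure on $\mathcal X_0$. Every quantile effect of that structure differs from the true one at $(t_0,x_0)$. $\square$

## A.5 Proof of Proposition 1

Let $\Theta=\log(C_1/C_2)$. By (2.2), the time derivatives cancel from the cross-difference, leaving

$$
\Delta_{11}=\Theta(u_0,v_0)+\Theta(u_1,v_1)-\Theta(u_0,v_1)-\Theta(u_1,v_0).
\tag{A.12}
$$

**Part (i).** This reduces to Abel's criterion for Archimedean copulas (see Genest and MacKay, 1986), which we prove for completeness. If $C$ is Archimedean, (A.2) shows that $\Theta$ is additively separable, so (A.12) vanishes.

Conversely, margins can be chosen to take any four values at a given point. If (A.12) always vanishes, $\Theta$ is therefore additively separable. Thus $C_1/C_2=g'(u)/h'(v)$ for some functions $g,h$ with positive continuous derivatives. In the coordinates $(g(u),h(v))$, which range over an open rectangle, the two partial derivatives of $C$ are equal and positive. Hence

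$$
\chi\{C(u,v)\}=g(u)+h(v)
$$

for a continuously differentiable $\chi$ on $(0,1)$ with $\chi'>0$.

Letting $v\uparrow1$, and separately $u\uparrow1$, shows that $h(1-)$ and $g(1-)$ are finite. Normalize both to zero. The same limits then give $g=h=\chi$. So $\phi=-\chi$ satisfies $\phi(1-)=0$ and $\phi(C)=\phi(u)+\phi(v)$. Since $C_1=\phi'(u)/\phi'(C)$ increases in $v$, the derivative $\phi'$ is increasing on $(0,u)$ for every $u$. Thus $\phi$ is convex and $C$ is Archimedean.

**Part (ii).** The right side of (A.12) is real analytic on $(0,1)^4$. By part (i) it is not identically zero, so its zero set is relatively closed and null.

**Part (iii).** Let $\Phi$ be the standard normal distribution function. Put $\psi=\log\Phi$, $y=\Phi^{-1}(u)$, $z=\Phi^{-1}(v)$, and $\sigma=(1-\rho^2)^{1/2}$. Then $C_1=\Phi\{(z-\rho y)/\sigma\}$, and symmetrically for $C_2$. Hence

$$
\partial_y\partial_z\Theta
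=-\frac{\rho}{\sigma^2}\left[\psi''\!\left(\frac{z-\rho y}{\sigma}\right)-\psi''\!\left(\frac{y-\rho z}{\sigma}\right)\right].
$$

The standard normal hazard, $w\mapsto\psi'(-w)$, is strictly convex (Sampford, 1953). So $\psi''$ is strictly increasing. The displayed derivative is therefore antisymmetric in $(y,z)$ and has the sign of $\rho(y-z)$.

Up to sign, (A.12) is its integral over a product of two intervals. The integral over the square formed by their intersection is zero by antisymmetry. When neither interval contains the other, the rest of the rectangle has positive area and lies on one side of the diagonal. The integral is thus nonzero. $\square$

## A.6 Proof of Theorem 4

Work in the stated cell, drop its indices, and denote the informative point by $(t_0,x_0)$. Let $(u^0,v^0)$ and $(\tilde u^0,\tilde v^0)$ be the values of the margins there.

Since $\alpha\ne\beta$, the pair $(u,v)$ is a local coordinate system. Theorem 3(i) gives $\tilde\alpha=\alpha$ and $\tilde\beta=\beta$ nearby. Locally, therefore, $\tilde u=g(u)$ and $\tilde v=h(v)$ for some functions $g$ and $h$, and

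$$
\tilde C\{g(s),h(w)\}=C(s,w)
\tag{A.13}
$$

for $(s,w)$ near $(u^0,v^0)$.

Extend $g$ by solving $\tilde C\{g(s),\tilde v^0\}=C(s,v^0)$. A solution in $(0,1)$ exists, and is unique, exactly when $C(s,v^0)<\tilde v^0$. This defines an interval $(0,s^*)$ containing $u^0$, with $s^*\le1$. The implicit function theorem makes $g$ analytic there. If $s^*<1$, then $g(s)\to1$ as $s\uparrow s^*$. Extend $h$ to $(0,w^*)$ in the same way. By analytic continuation, (A.13) holds on $(0,s^*)\times(0,w^*)$.

Fix $x=x_0$ and let

$$
t_1=\inf\{t>0:u(t)<s^*,\ v(t)<w^*\}<t_0 .
$$

Differentiating (A.13) shows that $(g(u),h(v))$ solves

$$
y'=-\frac{f_1}{\tilde C_1(y,z)},\qquad z'=-\frac{f_2}{\tilde C_2(y,z)}
$$

on $(t_1,t_0]$. So does $(\tilde u,\tilde v)$, and the two solutions agree at $t_0$. The system is locally Lipschitz in $(y,z)$, so they agree throughout $(t_1,t_0]$.

If $t_1>0$, then either $u(t_1)=s^*<1$ or $v(t_1)=w^*<1$. This would give $\tilde u(t_1)=1$ or $\tilde v(t_1)=1$, contradicting Assumption 1. Hence $t_1=0$ and $s^*=w^*=1$. Letting $t\downarrow0$ gives $g(1-)=h(1-)=1$.

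Finally, let $w\uparrow1$ in (A.13). This gives $g(s)=s$, and similarly $h(w)=w$. Thus $\tilde C=C$, and Lemma A.0 identifies the margins in every cell and at every $x$. $\square$

## A.7 Proof of Corollary 2

By (2.4), the vector $(\partial_x\pi_{ab})$ lies in the range of the linear map

$$
(\alpha,\beta)\longmapsto(f_{1,ab}\,\alpha_a+f_{2,ab}\,\beta_b)_{a,b}
$$

from $\mathbb R^{K+L}$ to $\mathbb R^{KL}$. By (4.3), an element of its kernel is determined by its coordinate $\alpha_0$. The kernel is trivial on $M^*$ by (4.2), and one-dimensional elsewhere by (A.11). This gives the stated codimensions.

Suppose the codimension is positive at $(t_0,x_0)$. Then the coordinate vector of some cell $c$ lies outside the range. Take a smooth $\eta$ with compact support in $M$ and $\eta(t_0,x_0)=1$. Add $\varepsilon(x-x_0)\eta$ to $\pi_c$, and subtract $\varepsilon(x-x_0)\partial_t\eta$ from $f_{1,c}$.

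For small $\varepsilon\ne0$, the result is a valid law of $(T,J)$ given the covariates. At $(t_0,x_0)$ all cause-specific densities are unchanged, while $\partial_x\pi_c$ has changed by $\varepsilon$. Equation (2.4) then has no solution, so no structure generates the perturbed law. $\square$
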